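# The Least Squares Complexity of Linear Classification Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines and linear programs are commonly solved through a sequence of weighted least squares problems. We determine how long this sequence has to be. An algorithm may choose arbitrary weights, targets and convex regularizers, it receives exact solutions, and its other computation is unlimited. For $n$ examples in dimension $d$ with margin $\gamma$, we prove that every deterministic algorithm needs $\Omega(\min\{d,\sqrt n,\gamma^{-2/3}\})$ solves to find a separating hyperplane. This is tight up to logarithmic factors for all values of the parameters. In particular, no deterministic reweighting rule improves on the $\sqrt n$ iteration count of interior point methods, even when the margin is only polynomially small. The same construction shows that the $n^{1/3}$ count of the best reweighting methods for $\ell_\infty$ regression is optimal, and that as many solves are needed to minimize the hinge loss to constant accuracy. For randomized algorithms with a solver of finite precision, we prove a lower bound of nearly $\gamma^{-1/2}$.

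## 1 Introduction

Zhang [24] studied linear classifiers obtained from the regularized problem

$$\inf_w\ \frac1n\sum_{i=1}^n f(w^Tx_iy_i)+\lambda g(w),\tag{1}$$

where $x_i\in R^d$ are data vectors and $y_i\in\{-1,1\}$ are their labels. The hinge loss $f(u)=\max(0,1-u)$ gives the support vector machine, and $f(u)=(u-1)^2$ gives least squares. His report closes by suggesting that the first method can be expected to work only when the second does, apart from the effect of outliers.

The usual remedy for outliers is to change the weights of the examples and fit again. Many training methods have this form. Newton's method for (1) solves one weighted least squares problem per iteration [5], and so do interior point methods [12]. The suggestion of [24] thus leads to a quantitative question: *how many least squares fits does it take to obtain a support vector machine?*

The known answers are polynomially large. Interior point methods have used about $\sqrt n$ solves since the work of Renegar [19]. Width reduction, which was introduced for maximum flow [7], uses about $n^{1/3}$ solves for $\ell_\infty$ regression at constant accuracy [6, 11]. Accelerated trust region methods use about $\gamma^{-2/3}$ solves for margin $\gamma$ [4]. We prove that all three exponents are optimal among deterministic methods that reach the data through least squares solves. We also prove that randomization cannot reduce the count to a polylogarithmic one.

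Earlier lower bounds restrict either the method or the oracle. Those for interior point methods [1, 10, 22] concern particular families of algorithms, typically ones that stay near a central path. Kornowski and Shamir [14] proved a deterministic $\Omega(\gamma^{-2/3})$ bound for matrix-vector products, which are special cases of our queries. The lower bound in [4] is for a local oracle, whereas a least squares solve is global. Dagan and Feldman [8] showed that one round of statistical queries cannot learn a large margin classifier efficiently. Long and Servedio [16] proved a lower bound for parallel boosting and asked whether polylogarithmic parallel time is possible by other means. To our knowledge, no earlier bound covers linear solves with arbitrary, adaptively chosen weights.

Section 2 defines the model and collects the known upper bounds. In Section 3.1 we construct two data sets that a given algorithm cannot tell apart, and in Section 3.2 we make one of them separable and the other not. Section 3.3 derives the main theorems. Section 4 treats randomized algorithms, and Section 5 discusses the scope of the results.

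## 2 The least squares model

### 2.1 Queries

Let $Z\in R^{n\times d}$ have rows $z_i=y_ix_i$. We call $Z$ a *data matrix* if $\|z_i\|\le1$ for all $i$, where $\|\cdot\|$ is the 2-norm. A *separator* is a vector $w$ such that all entries of $Zw$ are positive. The *margin* of $Z$ is $\max_{\|w\|\le1}\min_i z_i^Tw$. We write $\mathbf 1$ for the vector of ones, and $\|u\|_\Omega^2=u^T\Omega u$.

A proper convex function $g:R^d\to R\cup\{\infty\}$ is *admissible* if $\|Aw-a\|^2+g(w)$ attains its minimum for every matrix $A$ and vector $a$. Examples are $g=0$ and all closed convex functions with bounded sublevel sets.

**Definition 2.1** *A least squares query consists of a diagonal matrix $\Omega\succeq0$ of weights, a target $b\in R^n$, and an admissible $g$. The answer consists of a minimizer $w$ of*

$$F(w)=\tfrac12\|Zw-b\|_\Omega^2+g(w),\tag{2}$$

*the fitted values $Zw$, and the vector $Z^T\Omega(b-Zw)$.*

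An algorithm knows $n$, $d$ and any promised margin. It learns about $Z$ only through such queries, and it chooses each query as an arbitrary function of the earlier answers. If (2) has several minimizers, any of them may be returned. Knowing the labels does not help, since they can be absorbed into $b$.

**Example 2.1** Taking $g$ to be the convex indicator of a point gives the products $Zw$ and $Z^Tb$ for any $w$ and $b$. Taking $b=0$ and $g(w)=\frac12w^T\Lambda w-a^Tw$ solves $(Z^T\Omega Z+\Lambda)w=a$ for any $\Lambda\succ0$. Least squares with a norm or entropy regularizer, as in [24], is also a single query. □

### 2.2 Known upper bounds

**Proposition 2.1** *If a data matrix has margin at least $\gamma$, then a separator can be found deterministically with $\min\{d,\sqrt n,\gamma^{-2/3}\}\cdot\ln^{O(1)}(3n/\gamma)$ queries, up to a constant factor.*

*Proof.* With $d$ products we learn $Z$.

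For the second term, minimize $\tau$ subject to $Zw+\tau\mathbf 1\ge0$, $\|w\|\le1$ and $\tau\le3$. This domain has bounded diameter and contains a ball of radius $1/2$ around $(0,2)$. Its logarithmic barrier has parameter $O(n)$. Path following therefore reaches accuracy $\gamma/2$ in $O(\sqrt n\ln(3n/\gamma))$ Newton steps [18]. By Example 2.1, each step takes $O(1)$ queries.

For the third term we use the following result of [4]. Suppose that a smooth convex $\phi$ satisfies $|\nabla^3\phi[u,u,h]|\le C\|h\|\,\nabla^2\phi[u,u]$ and has a minimizer within distance $R$ of the starting point. Then it can be minimized with $O((RC)^{2/3})$ gradients and solves in $\nabla^2\phi+\lambda I$, up to logarithmic factors in the accuracy and the other parameters. Take

$$\phi(w)=\mu\ln\sum_ie^{-z_i^Tw/\mu}+\frac{\gamma'}2\|w\|^2,\qquad \mu=\frac{\gamma'}{4\ln 2n}.$$

If the margin lies in $[\gamma',2\gamma']$, then $C=2/\mu$, $R=4$ and $\min\phi\le-\gamma'/4$. Every $w$ with $\phi(w)<0$ is a separator. The Hessian is a rank one modification of a matrix in Example 2.1. It remains to try $\gamma'=1,1/2,1/4,\ldots$ □

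We will also use the fact that $\|u-b\|_\infty$ can be minimized over a subspace of $R^n$, within any fixed factor larger than one, by $O(n^{1/3}\ln^{O(1)}n)$ weighted projections onto that subspace [6, 11]. For the range of $Z$, a weighted projection is one query. The same holds for the null space of $Z^T$: the projection of $a$ with weights $\Omega^{-1}$ is $\Omega(b-Zw)$, where $b=\Omega^{-1}a$ and $w$ solves (2) with $g=0$.

## 3 Lower bounds for deterministic algorithms

### 3.1 Two indistinguishable data sets

We follow the resisting oracle method [17] and build the data while answering the queries. We maintain two vectors in $R^n$. The vector $p$ will become the vector of values $Zw$ of a separator for one matrix. The vector $s$ will certify that a second matrix has no separator.

At each query we add to the range of the matrix a corrupted copy $p-\xi+\zeta$ of $p$. The term $\xi$ prevents the algorithm from using this copy. The term $\zeta$ allows a later repair that the current least squares problem cannot detect.

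Fix a deterministic algorithm that makes $T$ queries, a dimension $d\ge2T+1$, and a scale $\kappa>0$. Start with $p_0=s_0=\mathbf 1$, $c_0=0$ and $Z_0=0$. On receiving the $t$-th query $(\Omega,b,g)$, let

$$K_t=\mathrm{span}\big(\{c_j,\ \Omega c_j,\ v_j:1\le j<t\}\cup\{\Omega b,\ p_{t-1},\ \Omega p_{t-1},\ s_{t-1}\}\big),$$

where $v_j$ is the weighted residual of the $j$-th answer. Choose nonzero $\xi_t,\zeta_t\in R^n$ such that

$$\xi_t,\zeta_t\perp K_t,\qquad \xi_t,\zeta_t\text{ have disjoint supports},\qquad \|\xi_t\|_\Omega\le\|\zeta_t\|_\Omega.\tag{3}$$

We specify this choice in Section 3.2. Let $\alpha_t=\|\xi_t\|_\Omega^2/\|\zeta_t\|_\Omega^2\in[0,1]$, with $0/0=0$, and set

$$c_t=p_{t-1}-\xi_t+\zeta_t,\qquad p_t=p_{t-1}+(1+\alpha_t)\zeta_t,\qquad s_t=s_{t-1}+\frac{n\,\xi_t}{\|\xi_t\|^2}.\tag{4}$$

Pick a unit vector $e_t\in R^d$ orthogonal to $e_j$ and $w_j$ for all $j<t$, and let

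$$Z_t=Z_{t-1}+\kappa(c_t-c_{t-1})e_t^T.$$

We answer the query as if the matrix were $Z_t$. Call the minimizer $w_t$, and put $v_t=\Omega(b-Z_tw_t)$. After the last query, pick $e_{T+1}$ by the same rule and define

$$Z^-=Z_T,\qquad Z^+=Z_T+\kappa(p_T-c_T)e_{T+1}^T .$$

**Lemma 3.1** *All $T$ answers are exact answers for both $Z^-$ and $Z^+$. Moreover,*

$$(Z^-)^Ts_T=0,\qquad Z^+w_*=p_T,\quad\text{where } w_*=\kappa^{-1}\sum_{t=1}^{T+1}e_t .$$

*Proof.* Let $r_t=p_t-c_t$. Then $r_0=\mathbf 1$, and $r_t=\xi_t+\alpha_t\zeta_t$ for $t\ge1$. With the weights $\Omega$ of the $t$-th query, (3) gives

$$r_t^T\Omega c_t=-\|\xi_t\|_\Omega^2+\alpha_t\|\zeta_t\|_\Omega^2=0 .$$

The vector $r_t$ is also orthogonal to $\Omega b$ and to $\Omega c_j$ for $j<t$. Since the range of $Z_t$ is spanned by $c_1,\ldots,c_t$, we obtain $r_t\perp v_t$. Together with (3), this gives $r_t\perp v_j$ for all $j\le t$.

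Now $c_t-c_{t-1}=r_{t-1}-\xi_t+\zeta_t$. Hence every rank one term added after the $j$-th query has its left factor orthogonal to $v_j$ and its right factor orthogonal to $w_j$. It follows that

$$Z^\pm w_j=Z_jw_j,\qquad (Z^\pm)^Tv_j=Z_j^Tv_j .$$

A vector $w$ minimizes (2) exactly when $Z^T\Omega(b-Zw)\in\partial g(w)$. Thus the $j$-th answer is valid for both matrices.

The identity $Z^+w_*=p_T$ is a telescoping sum. For the other identity, (3) and (4) show that $s_t^Tp_t=s_{t-1}^Tp_{t-1}=n$. Therefore

$$s_t^Tc_t=s_{t-1}^Tp_{t-1}-n=0,$$

while $s_t^Tc_j=s_{t-1}^Tc_j$ for $j<t$. By induction, $s_T$ is orthogonal to all the $c_j$. □

### 3.2 Preserving positivity

We must choose $\xi_t$ and $\zeta_t$ so that $p_t$ and $s_t$ stay positive. We use two kinds of vectors. The first is built from volumetric spanners [13], obtained by determinant maximization as in [3].

**Lemma 3.2** *Let $K\subset R^n$ be a subspace of dimension at most $k$, let $m\ge1$ be an integer, and let $J$ be a set of more than $2km$ coordinates. Then $K^\perp$ contains the following vectors supported on $J$.*

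1. *A spike: one entry, called the peak, equals $1$. The other entries have absolute value at most $1/m$ and sum of squares at most $1/m$.*
2. *A flat vector: all entries lie in $[-1,1]$, and at least $|J|-k$ of them equal $\pm1$.*

*Proof.* Write the condition $\xi\perp K$ as $\sum_{i\in J}\xi_ia_i=0$ with $a_i\in R^k$. An extreme point of the set of solutions in $[-1,1]^J$ is a flat vector.

For the spike, we claim that any family of more than $2k$ vectors in $R^k$ has a subfamily $S$ of size $2k$ that represents every other member with coefficients of 2-norm at most one. Work in the span of the family, and assume that its dimension $k'$ is positive. Choose $S$ to maximize $\det\Sigma$, where $\Sigma=\sum_{j\in S}a_ja_j^T$.

For another member $a$, the least squared norm of a representation is $\tau=a^T\Sigma^{-1}a$. Sum the determinants of the $2k+1$ families obtained by deleting one member from $S\cup\{a\}$. By the Cauchy–Binet formula and the choice of $S$,

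$$(2k+1-k')(1+\tau)\det\Sigma\le(2k+1)\det\Sigma .$$

Hence $\tau\le1$, which proves the claim.

Apply the claim $m$ times, each time removing the chosen subfamily from $J$. Some index $i$ remains, and $a_i$ has $m$ representations with disjoint supports. Subtracting their average from the $i$-th coordinate vector gives a spike. □

Put $\theta=10^{-3}$. We say that a length $a$ is *safe for spikes* if $a\le\theta n/T$, and *safe for flat vectors* if $a^2\le\theta n/T$.

**Lemma 3.3** *Let $n\ge100T^2$ and $1\le A\le n$. Fix one of the two kinds for all $\xi_t$ and one for all $\zeta_t$. Assume that $n/A$ is safe for the kind of $\xi_t$, and that $2A$ is safe for the kind of $\zeta_t$. Then the construction can be carried out so that:*

1. *All entries of $p_T$ and $s_T$ are at least $1/2$, and $\mathbf 1^Ts_T=n$.*
2. *If the $\zeta_t$ are flat, then $p_T\le\frac32\mathbf 1$. If the $\xi_t$ are flat, then $s_T\le\frac32\mathbf 1$.*
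3. *Both $Z^\pm$ are data matrices, $Z^-$ has no separator, and $Z^+$ has margin at least $1/(20A\sqrt T)$.*

*Proof.* Let $h$ be the Huber function: $h(u)=u^2/2$ for $|u|\le1$, and $h(u)=|u|-1/2$ otherwise. It satisfies

$$h(u+\delta)\le h(u)+h'(u)\delta+\min(\delta^2/2,\,2|\delta|).\tag{5}$$

We track the potential

$$\Psi_t=\sum_i\big[h(p_{t,i}-1)+h(s_{t,i}-1)\big].$$

Call a coordinate *alive* if its current entries in both $p$ and $s$ lie in $[3/4,5/4]$. We only change alive coordinates, a device familiar from discrepancy theory [2]. We prove by induction that $\Psi_t\le6\theta nt/T$.

Step 1 (choice of the vectors). Each coordinate that is not alive contributes at least $1/32$ to $\Psi_{t-1}$. Thus at least $0.8n$ coordinates are alive. Sort them by their weights in the $t$-th query and split them into a lower and an upper half. Each half has at least $n/3$ elements.

Enlarge $K_t$ by the vectors $\mathbf 1$, $h'(p_{t-1}-\mathbf 1)$ and $h'(s_{t-1}-\mathbf 1)$, where $h'$ acts entrywise. The dimension is then at most $3t+4\le7T$. Apply Lemma 3.2 with

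$$k=7T,\qquad m=\lfloor n/(50T)\rfloor\ge n/(100T)\ge T.$$

Take $\xi_t$ on the lower half and $\zeta_t$ on the upper half, of the prescribed kinds, and multiply each by a positive number so that its 2-norm is $A$. The ordering of the weights gives $\|\xi_t\|_\Omega\le\|\zeta_t\|_\Omega$, so (3) holds.

Step 2 (the potential). By (4), the increment of $p$ has norm at most $2A$, and the increment of $s$ has norm $n/A$. Each is therefore a positive multiple of a vector from Lemma 3.2, with a safe norm $a$. By the enlargement of $K_t$, the linear terms in (5) sum to zero.

For a spike, the peak is positive and at most $a$. The other entries are at most $a/m\le100\theta=0.1$ in absolute value. The potential grows by at most

$$2a+\frac{a^2}{2m}\le\frac{3\theta n}T .$$

A flat vector has squared norm at least $n/3-7T\ge n/10$ before scaling. Its entries after scaling are at most $a\sqrt{10/n}\le0.1$ in absolute value, and the potential grows by at most $a^2/2\le\theta n/T$. This completes the induction.

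An entry changes only while it lies in $[3/4,5/4]$. It then decreases by at most $0.1$, and under a flat increment it also increases by at most $0.1$. Together with $\xi_t\perp\mathbf 1$, this proves the first two statements.

Step 3 (the margin). Both increments have norm at least one, so a peak raises its entry by at least $1/\sqrt2$. That coordinate is then no longer alive. Hence each coordinate is a peak at most once. For every $i$, we obtain

$$\sum_t\xi_{t,i}^2\le\max\Big\{A^2+\frac{TA^2}{m^2},\ \frac{10TA^2}n\Big\}\le2A^2,$$

and the same bound holds for $\zeta$. Recall that $c_t-c_{t-1}=r_{t-1}-\xi_t+\zeta_t$. Every row of $Z^\pm$ thus has norm at most $\kappa(1+4\sqrt2A)\le7\kappa A$, and we take $\kappa=1/(7A)$.

By Lemma 3.1, the margin of $Z^+$ is at least

$$\frac1{2\|w_*\|}=\frac1{14A\sqrt{T+1}}\ge\frac1{20A\sqrt T}.$$

Finally, $s_T^TZ^-w=0$ for all $w$ and $s_T$ is positive, so $Z^-$ has no separator. □

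### 3.3 Consequences of the construction

We say that an algorithm *cannot distinguish* two matrices if it has a run in which every answer is exact for both. One further query evaluates $Zw$ at the output $w$ of an algorithm. A lower bound for distinguishing therefore gives a lower bound for training, at the cost of one query.

**Theorem 3.1** *Let $T=\lfloor\min\{d,\sqrt n,\gamma^{-2/3}\}/2000\rfloor\ge1$. For every deterministic algorithm with at most $T$ least squares queries, there are two $n\times d$ data matrices that it cannot distinguish, one with margin at least $\gamma$ and one with no separator. Consequently, finding a separator under margin $\gamma$ takes at least $T$ queries.*

*Proof.* First let $n=(2000T)^2$. Use spikes for both $\xi_t$ and $\zeta_t$, with $A=\sqrt n$. Since $2A=\theta n/T$, both lengths are safe. Lemma 3.3 gives margin at least

$$\frac1{40000\,T^{3/2}}\ge(2000T)^{-3/2}\ge\gamma .$$

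For larger $n$, repeat the first row. A query to the larger matrix is a query to the smaller one, after we add the weights of the repeated rows and take the weighted mean of their targets. □

With Proposition 2.1, this determines the deterministic complexity up to logarithmic factors for all $n$, $d$ and $\gamma$. It also applies to linear programming, since $Zw>0$ is a system of $n$ linear inequalities. The choice $\gamma=n^{-3/4}$ shows that $\Omega(\sqrt n)$ solves are necessary for a problem that path following settles in $O(\sqrt n\ln n)$. The algorithm may leave the central path, change its barrier, or optimize exactly over all directions it has seen.

The argument for least squares in [24] is that the values $w^Tx_iy_i$ of a good classifier should cluster around a positive number. The next result shows what such clustering is worth.

**Theorem 3.2** *Let $T=\lfloor n^{1/3}/2000\rfloor\ge1$ and $d\ge2T+1$. For every deterministic algorithm with at most $T$ queries, there are data matrices $Z^\pm$ that it cannot distinguish such that $Z^-$ has no separator, while $Z^+w\in[1/2,3/2]^n$ for some $w$. Consequently, minimizing $\|Zw-\mathbf 1\|_\infty$ within any factor smaller than $2$ takes at least $T$ queries.*

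*Proof.* Use spikes for $\xi_t$ and flat vectors for $\zeta_t$, with $A=1000T$. Then $n/A=\theta n/T$ and $4A^2\le\theta n/T$, so Lemma 3.3 applies. For the last statement, note that $\|Z^-w-\mathbf 1\|_\infty\ge1$ for all $w$. □

Theorems 3.1 and 3.2 require every example to be classified correctly. Exchanging the two kinds of vectors gives a bound for the average loss in (1).

**Theorem 3.3** *Let $T$ and $d$ be as in Theorem 3.2. For every deterministic algorithm with at most $T$ queries, there are data matrices $Z^\pm$ that it cannot distinguish such that $Z^+$ has margin at least $n^{-5/6}$, while $(Z^-)^Ts=0$ for some $s\in[1/2,3/2]^n$ with $\mathbf 1^Ts=n$.*

*Consequently, consider (1) with the hinge loss, $g(w)=\|w\|^2$ and $0<\lambda\le n^{-5/3}/6$. Finding a solution with additive error smaller than $1/2$ takes at least $T$ queries.*

*Proof.* Use flat vectors for $\xi_t$ and spikes for $\zeta_t$, with $A=n/(2000T)$. Then $2A=\theta n/T$ and $(n/A)^2\le\theta n/T$. Lemma 3.3 gives margin at least $100\sqrt T/n$, which is at least $n^{-5/6}$ because $T\ge n^{1/3}/4000$.

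The optimal value of (1) for $Z^+$ is therefore at most $\lambda n^{5/3}\le1/6$. On the other hand, for any $u=Z^-w$,

$$\frac1n\sum_i\max(0,1-u_i)\ge\frac2{3n}\sum_is_i(1-u_i)=\frac23 .$$

If $w$ is the output of an algorithm with fewer than $T$ queries, we use the last query to evaluate it. Then $Z^+w=Z^-w$, and the error on $Z^+$ is at least $1/2$. □

The exponent $1/3$ is optimal for the distinguishing problems in both theorems. The two cases in Theorem 3.2 are told apart by $\ell_\infty$ regression of $\mathbf 1$ on the range of $Z$, and those in Theorem 3.3 by the same regression on the null space of $Z^T$. In each problem the optimal value is at most $1/2$ in one case and at least $1$ in the other, so the bound quoted in Section 2.2 applies.

## 4 Randomized algorithms

The construction of Section 3 depends on the queries, so it does not apply to randomized algorithms. For these we use a different argument and allow a solver of finite precision.

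**Definition 4.1** *An answer to a query is $\eta$-accurate if it consists of $w$, $Zw$ and $Z^T\Omega(b-Zw)$ for some $w$ such that $F(w)\le F(\bar w)+\eta\|Z\bar w\|_\Omega^2$, where $\bar w$ minimizes (2).*

### 4.1 Reduction to products

We call $Zw$ a *right product* and $Z^Tu$ a *left product*. The following simulation uses sketching as a preconditioner, as in [20]. It needs many left products but few right products.

**Lemma 4.1** *Let $\eta\le1/2$ and $k=\lceil\log_2(1/\eta)\rceil$. With probability at least $1-2e^{-d/2}$, an $\eta$-accurate answer can be computed from $144d+1$ left products followed by $k$ pairs of a right and a left product.*

*Proof.* Let $H=Z^T\Omega Z$. Draw a $144d\times n$ standard Gaussian matrix $\Gamma$, and obtain $\Gamma\Omega^{1/2}Z$ by left products. Put

$$\hat H=\frac{(\Gamma\Omega^{1/2}Z)^T(\Gamma\Omega^{1/2}Z)}{100d}.$$

On a fixed subspace of dimension at most $d$, the singular values of $\Gamma$ lie in $[10\sqrt d,14\sqrt d]$ with probability at least $1-2e^{-d/2}$ [9]. On this event $H\preceq\hat H\preceq2H$.

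Start from $w_0=0$, and let $w_{j+1}$ minimize $F(w)+\frac12\|w-w_j\|^2_{\hat H-H}$. Up to an additive constant, this function is determined by $g$, $\hat H$, $w_j$ and $Z^T\Omega(b-Zw_j)$. Its quadratic part has Hessian $\hat H$, so

$$F(w_{j+1})-F(\bar w)+\tfrac12\|w_{j+1}-\bar w\|_{\hat H}^2\le\tfrac12\|w_j-\bar w\|^2_{\hat H-H}\le\tfrac14\|w_j-\bar w\|_{\hat H}^2 .$$

It follows that $F(w_k)-F(\bar w)\le2^{-k}\|\bar w\|_H^2$. □

### 4.2 A hidden chain of constraints

Let $M$ be a large integer. All asymptotic statements below refer to $M\to\infty$. Set

$$\ell=\ln M,\quad B=2M+2,\quad \sigma=2\ell(B+1)\sqrt{2(M+1)},\quad D=\lceil4\sigma^2\ell^2M\rceil,\quad d=D+1,\quad n=M^{32}.$$

Thus $\sigma^2=\Theta(M^3\ell^2)$ and $D=\Theta(M^4\ell^4)$.

Let $e_0=0$, and let $e_1,\ldots,e_{M+1}$ be independent uniform unit vectors in $R^D$. Each row independently has type $j\in\{0,\ldots,M\}$ with probability $4D/n$ for each $j$, and is *plain* otherwise. Let $\chi_i\sim N(0,I_D)$ be independent noise vectors, and define

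$$z_i=\begin{cases}(1,\ \chi_i)&\text{for a plain row},\\ (-B,\ \chi_i+\sigma e_1)&\text{for type }0,\\ (1,\ \chi_i+\sigma(e_{j+1}-e_j))&\text{for type }j\ge1.\end{cases}$$

We call $\sigma(e_{j+1}-e_j)$ the *signal* of a row of type $j$. For a fixed unit vector $v$ and $j\ge1$, we use the standard bound $P(|e_j^Tv|>\ell/\sqrt D)\le2e^{-\ell^2/2}$.

**Lemma 4.2** *With probability $1-o(1)$, $Z/(3\sqrt D)$ is a data matrix with margin at least $1/(12\sqrt D)$, and every separator $(w_0,w')\in R\times R^D$ satisfies $\sigma e_{M+1}^Tw'>\|w'\|$.*

*Proof.* The following events hold with probability $1-o(1)$. The first three follow from standard concentration bounds, and the last follows from uniform convergence over halfspaces [23].

- The Gram matrix of $e_1,\ldots,e_{M+1}$ is at least $I/2$.
- All $\|\chi_i\|\le2\sqrt D$, so all rows have norm at most $3\sqrt D$.
- Each type has at least $2D$ rows, and their mean noise has norm at most $1$.
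- For every unit vector $v$, some plain row has $\chi_i^Tv\le-1$.

Let $w'$ be the shortest vector with $\sigma e_j^Tw'=B+1$ for all $j\ge1$. Then $\|w'\|\le1/(2\ell)$, and $z_i^T(1,w')=1+\chi_i^Tw'$ for every row. Since $w'$ is independent of the noise, all these values exceed $1/2$ except with probability $ne^{-\ell^2/2}=o(1)$. This gives the margin.

Now let $(w_0,w')$ be any separator. The plain rows imply $w_0>\|w'\|$. Averaging the inequalities within each type gives

$$\sigma e_1^Tw'>(B-1)w_0,\qquad \sigma e_{j+1}^Tw'>\sigma e_j^Tw'-2w_0\quad(1\le j\le M).$$

Hence $\sigma e_{M+1}^Tw'>(B-1-2M)w_0=w_0>\|w'\|$. □

We next show that each right product uncovers at most one more link of the chain. The proof uses a truncated likelihood ratio for adaptive Gaussian observations, an idea from [21]. We write $P_V$ for the orthogonal projection onto a subspace $V$.

**Lemma 4.3** *Consider a procedure with $M$ rounds, each consisting of $150d$ adaptive left products followed by one right product. With probability $1-o(1)$, none of the vectors submitted for right products is a separator.*

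*Proof.* Fix the random bits of the procedure and give it the first column of $Z$. Let $Y$ consist of the other $D$ columns. There are $Q=M(150d+1)=O(M^5\ell^4)$ products in total.

Among the first $k$ products, let $U_k\subset R^n$ and $V_k\subset R^D$ be the spans of the left and right vectors applied to $Y$, and let $t(k)$ be the number of right products. Let $S^t$ be the $n\times D$ matrix that contains the signals of the rows of type larger than $t$ and is zero elsewhere. Define $\mathcal E_k$ as the event that

$$\|P_{V_k}e_j\|\le\frac1{2\sigma}\ \text{ for all }j>t(k),\qquad \|P_{U_k}S^{t(k)}\|_F\le1 .\tag{6}$$

The event $\mathcal E_0$ is certain. By Lemma 4.2, it suffices to prove $P(\mathcal E_Q)=1-o(1)$. We bound $P(\mathcal E_k\setminus\mathcal E_{k+1})$ for a fixed $k$, and write $t=t(k)$ and $S=S^t$.

Step 1 (change of measure). Condition on all $e_j$, and on the locations and types of the rows of type at most $t$. Let $G$ be the set of rows of larger type. Each remaining row belongs to $G$ independently, with a probability $\pi\le8MD/n$. Put $\epsilon=\pi\sqrt n=O(M^{-11}\ell^4)$.

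Let $E_0$ denote conditional expectation in the experiment in which $S$ is removed from the data. The first $k$ answers reveal the orthogonal projection

$$\Pi Y=YP_{V_k}+P_{U_k}Y(I-P_{V_k}).$$

They are coordinates of $Y$ in an orthonormal system, each element of which is determined by earlier answers. For fixed $S$, their likelihood ratio with respect to $E_0$ is therefore

$$L_S=\exp\big(\langle\Pi S,Y_0\rangle-\tfrac12\|\Pi S\|_F^2\big),$$

where $Y_0$ is $Y$ minus the signals of the rows of type at most $t$. For any fixed matrices $S$ and $S'$,

$$L_SL_{S'}=L_{S+S'}\,e^{\langle\Pi S,\Pi S'\rangle},\qquad E_0L_{S+S'}=1.$$

Let $S'$ be a second value of $S$, with row set $G'$. If (6) holds for both, then the rows of $SP_{V_k}$ and $S'P_{V_k}$ have norm at most one, and

$$\langle\Pi S,\Pi S'\rangle\le|G\cap G'|+1 .$$

Let $I$ be a set of at most two remaining rows. Draw $S$ and $S'$ independently, conditioned on $I\subset G$ and $I\subset G'$. Then

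$$E_0\big(E_S[L_S1_{\mathcal E_k}]\big)^2\le E\,e^{|G\cap G'|+1}\le e^3(1+2\pi^2)^n\le e^4 .$$

By the Cauchy–Schwarz inequality, every nonnegative function $\Phi$ of the first $k$ answers and the conditioned variables satisfies

$$E[\Phi1_{\mathcal E_k}\mid I\subset G]\le8\,(E_0\Phi^2)^{1/2}.\tag{7}$$

Step 2 (right products). On $\mathcal E_k$, the first condition in (6) can fail at time $k+1$ only if the next product is a right product. It then fails for some $j\ge t+2$. When $S$ is removed, the data depend only on $e_1,\ldots,e_{t+1}$. Thus, before conditioning, $V_{k+1}$ is independent of these $e_j$.

We have $\dim V_{k+1}\le M$ and $\ell\sqrt{M/D}\le1/(2\sigma)$. The failure probability in that experiment is hence at most $2M^2e^{-\ell^2/2}$. Apply (7) with $I=\emptyset$ and average over the conditioning. This failure contributes at most $12Me^{-\ell^2/4}$ to $P(\mathcal E_k\setminus\mathcal E_{k+1})$.

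Step 3 (left products). The projection $W=P_{U_{k+1}}$ is determined by the first $k$ answers, and $\sum_{i,i'}W_{ii'}^2\le Q$. Since every signal has norm at most $2\sigma$,

$$\|WS^{t(k+1)}\|_F^2\le4\sigma^2\sum_{i,i'\in G}|W_{ii'}| .$$

Apply (7) to each $|W_{ii'}|$ with $I=\{i,i'\}$. Summing the diagonal and off-diagonal terms separately by the Cauchy–Schwarz inequality, we obtain

$$E\big[1_{\mathcal E_k}\|WS^{t(k+1)}\|_F^2\big]\le32\sigma^2\big(\pi\sqrt{nQ}+\pi^2n\sqrt Q\big)\le64\sigma^2\epsilon\sqrt Q .$$

By Markov's inequality, this bounds the probability that $\mathcal E_k$ holds and the second condition in (6) fails at time $k+1$.

Summing over $k$, the total failure probability is at most

$$12QMe^{-\ell^2/4}+O\big(\sigma^2M^{-11}\ell^4Q^{3/2}\big)=O(M^{-1/2}\ell^{12})=o(1).$$

□

**Theorem 4.1** *There is a constant $c>0$ such that for every sufficiently small $\gamma$, there are $n,d\le\gamma^{-16}$ with the following property. Let $\eta\le1/2$. Suppose that a randomized algorithm makes at most $T$ least squares queries, and finds a separator with probability at least $1/10$ for every $n\times d$ data matrix of margin at least $\gamma$ and every $\eta$-accurate solver. Then*

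$$T\ge\frac{c\,\gamma^{-1/2}}{\ln(1/\gamma)\ln(1/\eta)} .$$

*Proof.* Take the largest $M$ with $12\sqrt D\le1/\gamma$. Then $M=\Theta(\gamma^{-1/2}/\ln(1/\gamma))$ and $n,d\le\gamma^{-16}$. Run the algorithm on the matrix of Lemma 4.2, with the solver of Lemma 4.1, and submit its output for one more right product.

If $T\lceil\log_2(1/\eta)\rceil<M$, this is a procedure of the form in Lemma 4.3, after padding with zero products. Its output is a separator with probability $o(1)$. However, with probability $1-o(1)$ the matrix has the promised margin and all answers are $\eta$-accurate. This contradicts the assumed success probability. □

## 5 Discussions

As a computational tool, least squares falls short of the support vector machine by a polynomial factor. Theorem 3.1 identifies this factor for deterministic methods. Clustering of the margins, the situation singled out in [24], lowers it from $\sqrt n$ to $n^{1/3}$ and no further. Both exponents come from (4), where the increments of $p$ and $s$ have norms whose product is about $n$. Over $T$ steps, a positive vector can absorb spikes of norm about $n/T$, while a vector bounded on both sides can absorb flat increments of norm about $\sqrt{n/T}$.

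The bounds count calls to a solver. They do not bound the running time of a method that reads the matrix entries, keeps a factorization, or exploits graph structure. They concern training a linear classifier on a given sample, and so they do not settle the general parallel learning question of [16].

The restriction to deterministic algorithms in Section 3 matters. The hard matrices there have rank $O(T)$. The interior point method of Lee and Sidford [15] estimates leverage scores by random projections, and its number of solves is about the square root of the rank. Theorem 3.1 with $n=d^2$ shows that no deterministic use of the solver achieves this.

For randomized algorithms our result is not tight. Theorem 4.1 gives the exponent $1/2$ in $1/\gamma$ for solvers with polylogarithmically many accurate digits, while Proposition 2.1 gives $2/3$. We do not know the correct exponent, or whether randomization can reduce the $\sqrt n$ count when the rank is proportional to $n$.
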